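# Sharp Recurrence Thresholds for Tracking a Mobile Agent with Unknown Dynamics by Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target follows an unknown Lipschitz differential equation at speed $v$ per iteration and is observed in Gaussian noise. Constant stepsize stochastic approximation tracks it with mean square error of order $v^{2/3}$. We show that adding a learned drift lowers the time-averaged error to $O(v)$ for every target, and we determine exactly when this can be guaranteed at all large times. Suppose that by time $t$ the target has spent a time at least of order $\psi(t)$ near each of its limit points. In the plane, the optimal error is $O(v)$ if and only if $\int_1^\infty\psi'(t)^2dt=\infty$. In dimension three and above, it is $O(v)$ if and only if $\psi(t)=t^{1-o(1/\log\log t)}$ along a sequence of times tending to infinity. In all other cases it is of order $v^{4/5}$.

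## 1 Introduction

### 1.1 Background

A standard way of following the moving zero of a function $h(\cdot,y_n)$ from noisy evaluations is the constant stepsize iteration

$$x_{n+1}=x_n+a\,[h(x_n,y_n)+M_{n+1}+\varepsilon_{n+1}],\qquad n\ge0, \tag{1}$$

where $M_{n+1}$ is noise and $\varepsilon_{n+1}$ is a bounded term. Kumar, Borkar and Shetty [10] study (1) when $y_n=y(vn)$ samples a bounded solution of

$$\dot y(t)=\gamma(y(t)) \tag{2}$$

with $\gamma$ Lipschitz. (Our $v$ is their $a\epsilon$.) Unlike a cumulative regret bound, their estimate holds at every time. For $\varepsilon_n\equiv0$ it bounds the mean square error by a decaying transient plus a floor of order $a+v^2/a^2$. The best stepsize gives a floor of order $v^{2/3}$.

This floor reflects only the speed of the target. Equation (2) says more: whenever the target returns to a place, it repeats what it did there. A tracker that does not know $\gamma$ can therefore hope to learn it. We ask whether this lowers the floor of an all-time bound, and how often the target must return for it to do so.

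### 1.2 Comparison with Prior Art

For targets constrained only in speed, the exponent $2/3$ is standard [5]. Khodadadian [9] recently gave matching upper and lower bounds with this exponent for the cumulative error under a budget on squared variation. Solutions of (2) also have bounded acceleration, and classical methods for smooth signals then give $v^{4/5}$ [8]. To our knowledge, this is the best previous all-time guarantee for an unknown Lipschitz field.

Putting a model of the target into the tracker is a familiar idea in online optimization [2] and in data assimilation, where the model may be known [17] or learned [13]. McGoff and Nobel [14] study the fitting of dynamical models under time-averaged losses.

The closest work in spirit is that of Lalley and Nobel [11]. They recover an orbit of an unknown expansive map uniformly in time, assuming positive visit frequencies. They use small bounded noise and observations from both the past and the future, and they do not ask how much recurrence is necessary. A qualitative gap between prediction on average and prediction at all times is known for ergodic processes [1, 16].

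We borrow several tools. Unbiased estimation of polynomials of a Gaussian mean is classical [18], as is its dual, moment matching [3, 12]. Our planar lower bound uses the second moment argument familiar from sparse mixtures [7] and random coin tossing [6].

### 1.3 Our contributions

The main result is Theorem 1 in Section 4. Its content is as follows.

1. With $a=2v$ and $\varepsilon_{n+1}$ computed from past observations, (1) has time-averaged error at most $2dv+O(v^{3/2})$ for every target in dimension $d$.

2. No scheme has an all-time floor of this order for every target. The optimal floor is of order $v^{4/5}$, even if the transient may depend arbitrarily on the target.

3. We give a necessary and sufficient condition on the rate of recurrence for the floor to drop to $O(v)$. No order strictly between $v$ and $v^{4/5}$ occurs.

4. The condition depends on the dimension. In the plane, $\sqrt t$ returns by time $t$ suffice. In three dimensions, $t^{0.999}$ returns do not.

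The upper bounds have two limitations. They concern the least mean square case $h(x,y)=y-x$ with Gaussian noise. They also give no rate for the transient, so the scheme is not offered as a practical one. The lower bounds apply to any wider model that contains this case.

### 1.4 Organization

Section 2 sets up the problem and the scheme. Section 3 proves the upper and lower bounds as a sequence of lemmas, which Section 4 combines. Section 5 lists open questions. An appendix recalls an inequality for polynomials.

### 1.5 Symbols and Notation

| Symbol | Meaning (section) |
|---|---|
| $B$; $B(z,r)$ | closed unit ball of $\mathbb R^d$; open ball with centre $z$ and radius $r$ |
| $\Omega$, $L_U(T)$ | limit set of the target, occupation time of $U$ (2.1) |
| $\psi$, $\mathcal R_\psi(v)$ | recurrence gauge, optimal floor (2.1) |
| $\mathcal N$, $\mathcal L_n$ | net of possible transitions, learned list (2.2) |
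| $\widehat Q$ | unbiased estimator of a polynomial $Q$ (2.3) |
| $C,c$ | positive constants depending at most on $d$ |
| $C',c'$ | positive constants that may depend on all fixed data, including $v$, $\psi$ and the target |

## 2 Preliminaries

### 2.1 The tracking problem

A *target* is a solution $y:[0,\infty)\to B$ of (2) for some 1-Lipschitz field $\gamma:\mathbb R^d\to B$. Let $0<v\le1/4$ and $y_n=y(vn)$. We take $h(x,y)=y-x$ and independent standard Gaussian vectors $M_n$. A noisy evaluation of $h$ is then equivalent to observing

$$Y_n=y_n+M_{n+1}.$$

A *scheme* chooses $x_n$ as a measurable function of $Y_0,\dots,Y_{n-1}$. It knows neither $\gamma$ nor $y(0)$.

Let $\Omega$ be the set of limit points of $y(t)$ as $t\to\infty$, and let $L_U(T)$ be the Lebesgue measure of $\{t\le T:y(t)\in U\}$. A *gauge* is a continuous, concave, nondecreasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0<\psi(1)$. The target is *$\psi$-recurrent* if

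$$\liminf_{T\to\infty}L_U(T)/\psi(T)>0\quad\text{for every open set }U\text{ that meets }\Omega.$$

For bounded $\psi$, this holds for every target. Define

$$\mathcal R_\psi(v)=\inf_{\text{schemes}}\ \sup_{\psi\text{-recurrent targets}}\ \limsup_{n\to\infty}E\|x_n-y_n\|^2.$$

This is the best floor in a bound valid for all $n$, when the transient need only tend to zero for each target. The two conditions that decide its size are

$$\int_1^\infty\psi'(t)^2\,dt=\infty, \tag{A}$$

$$\liminf_{t\to\infty}\ \frac{\log\log t}{\log t}\,\log\frac{t}{\psi(t)}=0. \tag{B}$$

Since $\psi(t)/t$ is nonincreasing, the lower limit in (B) is never negative.

### 2.2 The corrected scheme

Put $w_j=(y_j,y_{j+1})$ and $\eta=v^2$. Fix a finite set $\mathcal N\subset B\times B$ that comes within $\eta$ of every point of $B\times B$. A *list* is a subset $\mathcal L$ of $\mathcal N$.

- The list is *sound* if each of its members is within $2\eta$ of some $w_j$.
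- It *covers* a point $z$ if $\|\gamma(z)\|\le3v$, or if $\|p-z\|\le4v$ for some $(p,q)\in\mathcal L$.

Let $g_{\mathcal L}(x)$ be the point of least norm in the compact convex set

$$\Big\{g\in B:\ \Big\|g-\frac{q-p}{v}\Big\|\le\|x-p\|+5v\ \text{ for all }(p,q)\in\mathcal L\Big\}, \tag{3}$$

with $g_{\mathcal L}(x)=0$ if the set is empty. Given lists $\mathcal L_n$ computed from $Y_0,\dots,Y_{n-1}$, we use

$$x_{n+1}=x_n+2v\,\big[h(x_n,y_n)+M_{n+1}+\tfrac12g_{\mathcal L_n}(x_n)\big],\qquad x_0=0. \tag{4}$$

This is (1) with $a=2v$. Lists are specified below only for large $n$, and are empty before that.

### 2.3 Gaussian estimates

Let $W_j=(Y_j,Y_{j+1})$, and let $G,G'$ be independent standard Gaussian vectors in $\mathbb R^{2d}$. For a real polynomial $Q$ on $\mathbb R^{2d}$, put

$$\widehat Q(w)=E\,Q(w+iG),\qquad V(Q)=\sup_{w\in B\times B}E|Q(w+G'+iG)|^2.$$

The coordinates of $G'+iG$ are independent and rotation invariant, so $E\widehat Q(W_j)=Q(w_j)$. Since $W_j$ and $W_l$ are independent for $|j-l|\ge2$, any real weights $b_j$ satisfy

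$$\operatorname{Var}\sum_{j<n}b_j\widehat Q(W_j)\le3V(Q)\sum_{j<n}b_j^2. \tag{5}$$

For $u\in\mathcal N$ and $m\ge1$, consider the polynomial $P_{u,m}(w)=(1-\|w-u\|^2/8)^m$. It is nonnegative on $B\times B$. With $\alpha=1-\eta^2/8$ and $\beta=1-\eta^2/2<\alpha$, it satisfies there

$$P_{u,m}(w)\ge\alpha^m\ \text{ if }\|w-u\|\le\eta,\qquad P_{u,m}(w)\le\beta^m\ \text{ if }\|w-u\|\ge2\eta. \tag{6}$$

The moments of the chi-square distribution give $V(P_{u,m})\le(Cm)^{2m}$.

The lower bounds use three elementary facts. Distances between laws are in total variation.

- **(G1)** The laws $N(\mathbf a,I)$ and $N(\mathbf a+\mathbf u,I)$ are within $\|\mathbf u\|/2$.
- **(G2)** If $\Lambda_{\mathbf u}$ is the density of the second law with respect to the first, then $E[\Lambda_{\mathbf u}\Lambda_{\mathbf u'}]=e^{\langle\mathbf u,\mathbf u'\rangle}$ under the first.
- **(G3)** If two laws of the data are within $1/2$, and the corresponding true values are $z$ and $z'$, then the two mean square errors of any estimator sum to at least $\|z-z'\|^2/4$.

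## 3 Error bounds

### 3.1 Bound for the corrected scheme

Let $\varrho_n$ be the probability that $\mathcal L_n$ is unsound or fails to cover $y_n$.

**Lemma 1.** *If $\varrho_n\to0$, then (4) satisfies*

$$\limsup_nE\|x_n-y_n\|^2\le2dv+Cv^{3/2}.$$

*If $\varrho_n\to0$ in Cesàro mean, the same bound holds for the Cesàro means of the errors.*

*Proof.* Since $\dot y$ is 1-Lipschitz in time, $\|(y_{j+1}-y_j)/v-\gamma(y_j)\|\le v/2$. Hence each member $(p,q)$ of a sound list satisfies

$$\|(q-p)/v-\gamma(p)\|\le4\eta/v+v/2+2\eta\le5v.$$

The set (3) therefore contains $\gamma(x)$, and $\|g_{\mathcal L}(x)\|\le\|\gamma(x)\|$.

Suppose the list also covers $z$. If $\|\gamma(z)\|\le3v$, the last inequality gives $\|g_{\mathcal L}(x)-\gamma(z)\|\le\|x-z\|+6v$. Otherwise there is a listed pair with $\|p-z\|\le4v$, and

$$\|g_{\mathcal L}(x)-\gamma(z)\|\le\|x-p\|+10v+\|p-z\|\le\|x-z\|+18v.$$

The error $e_n=x_n-y_n$ obeys

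$$e_{n+1}=(1-2v)e_n+v\Big[g_{\mathcal L_n}(x_n)-\frac{y_{n+1}-y_n}{v}\Big]+2vM_{n+1}.$$

The bracket has norm at most $\|e_n\|+\Delta_n$, where $\Delta_n=19v$ if the list is sound and covers $y_n$, and $\Delta_n=2$ otherwise. The noise $M_{n+1}$ is independent of the other terms. Using $2v\|e_n\|\Delta_n\le v^{3/2}\|e_n\|^2+v^{1/2}\Delta_n^2$, we get

$$
\begin{aligned}
E\|e_{n+1}\|^2&\le E\big((1-v)\|e_n\|+v\Delta_n\big)^2+4dv^2\\
&\le\big(1-2v(1-\sqrt v)\big)E\|e_n\|^2+4dv^2+Cv^{5/2}+C\varrho_n.
\end{aligned}
$$

Iterating this inequality proves the first claim, and summing it proves the second. ∎

### 3.2 Bound on $\varrho_n$ in any dimension

For $z\in\Omega$, let $N_z(n)=\#\{j<n:\|y_j-z\|<2v\}$. The target has speed at most one, so

$$N_z(n)\ge v^{-1}L_{B(z,v)}(vn). \tag{7}$$

For a $\psi$-recurrent target, concavity then gives $N_z(n)\ge c'\psi(n)$ for large $n$.

**Lemma 2.** *(i) There are lists for which $\varrho_n\to0$ in Cesàro mean for every target.*

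*(ii) Under (B), there are lists for which $\varrho_n\to0$ for every $\psi$-recurrent target.*

*Proof.* Let $m=m(n)=\lfloor\log n/(8\log\log n)\rfloor$ and

$$\mathcal A_n=\Big\{u\in\mathcal N:\ \frac1n\sum_{j<n}\widehat P_{u,m}(W_j)>2\beta^m\Big\}.$$

By (5), each average has variance at most $3n^{-3/4}$ for large $n$, whereas $\beta^m=n^{-o(1)}$. With probability tending to one, every average therefore differs from its mean by less than $\beta^m$. On that event, (6) shows that $\mathcal A_n$ is sound and contains every $u$ with

$$f_n(u):=\frac1n\#\{j<n:\|w_j-u\|\le\eta\}\ \ge\ 3(\beta/\alpha)^m. \tag{8}$$

(i) Take $\mathcal L_n=\mathcal A_{n-1}$, and choose $u_n\in\mathcal N$ within $\eta$ of $w_n$. A list containing $u_n$ covers $y_n$. For fixed $r>0$ and $u\in\mathcal N$, at most $rN+2$ times $n\le N$ have both $u_n=u$ and $f_{n-1}(u)\le r$. The threshold in (8) tends to zero. Hence $u_n$ satisfies (8) at time $n-1$ for all $n$ outside a set of density zero.

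(ii) By (B), there are integers $n_i\uparrow\infty$ with $\psi(n_i)/n_i\ge e^{-o(m(n_i))}$. Let $\mathcal L_n=\mathcal A_{n_i}$ for $n_i<n\le n_{i+1}$.

Cover $\Omega$ by finitely many balls $B(z,v)$ with $z\in\Omega$. Their union contains $y_n$ for all large $n$. For each centre $z$ and all large $i$, (7) and the pigeonhole principle give $u=(p,q)\in\mathcal N$ with

$$\|p-z\|\le3v,\qquad f_{n_i}(u)\ge c'\psi(n_i)/n_i.$$

For large $i$ this $u$ satisfies (8), and any list containing it covers all of $B(z,v)$. ∎

### 3.3 Bound on $\varrho_n$ in the plane

In Lemma 2, a rarely visited region must stand out against the rest of the trajectory. A planar target can move only a bounded amount between visits, in the following sense.

**Lemma 3.** *Let $d=2$, let $z\in\Omega$ with $\gamma(z)\ne0$, and let $U$ be a neighbourhood of $z$. Then*

$$\int_0^T\|\dot y\|^4\,dt\le C'(1+L_U(T))\quad\text{for all }T.$$

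*Proof.* The claim is clear for a periodic target, so assume the target is not periodic.

For a point $p$ with $\gamma(p)\ne0$ and $0<\kappa\le1/4$, let $\Sigma_p$ be the segment centred at $p$, perpendicular to $\gamma(p)$, of half-length $\kappa\|\gamma(p)\|$. Let $D_p=B(p,\kappa\|\gamma(p)\|/4)$. Within distance $\kappa\|\gamma(p)\|$ of $p$, the field differs from $\gamma(p)$ by at most $\|\gamma(p)\|/4$. So $\Sigma_p$ is a transversal, and a solution through a point of $D_p$ meets $\Sigma_p$ within one time unit, forwards or backwards.

Use $\kappa=1/4$ for $p=z$, and $\kappa=\|\gamma(z)\|/32$ for $p\notin D_z$. The latter transversals all miss the disc $D=B(z,\|\gamma(z)\|/32)$.

We use two facts from Poincaré–Bendixson theory [4, Ch. 16]. Successive crossings of a transversal are ordered monotonically along it. Also, the arc between two successive crossings, closed up along the transversal, is a Jordan curve that separates the earlier part of the trajectory from the later part.

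Let $t_1<t_2<\cdots$ be the crossing times of $\Sigma_z$. By the first fact, $y(t_i)\to z$. For large $i$, the segment $J$ joining $y(t_i)$ to $y(t_{i+1})$ thus lies in $D\cap\Sigma_z$.

During $(t_i,t_{i+1})$, the target crosses each $\Sigma_p$ with $p\notin D_z$ at most once. Otherwise the second fact would give a Jordan curve that separates the endpoints of $J$ without meeting $J$. The time spent in $D_p$ during this interval is therefore at most $4$. The time spent in $D_z$ is at most $2$.

The set $\{p\in B\setminus D_z:2^{-l-1}<\|\gamma(p)\|\le2^{-l}\}$ is covered by $C'4^l$ of the discs $D_p$. Hence

$$\int_{t_i}^{t_{i+1}}\|\dot y\|^4dt\le2+4C'\sum_{l\ge0}4^l16^{-l},$$

a bound independent of $i$. For large $i$, each of these intervals also contributes at least a fixed positive time to $L_U$. The claim follows. ∎

**Lemma 4.** *If $d=2$ and (A) holds, there are lists for which $\varrho_n\to0$ for every $\psi$-recurrent target.*

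*Proof.* The weights $b_j=\psi(j+1)-\psi(j)$ are nonnegative and nonincreasing. By (A), $H_n:=\sum_{j<n}b_j^2\to\infty$. Put

$$F(p,q)=\|q-p\|^4,\qquad Q_{u,m}=F\cdot(P_{u,m}-\beta^m).$$

The factor $F$ suppresses the times at which the target is almost at rest. Let $m=m(n)\to\infty$ so slowly that $\max_uV(Q_{u,m})\le H_n^{1/6}$ and $\alpha^m\ge H_n^{-1/6}$. Define

$$\mathcal L_{n+1}=\Big\{u\in\mathcal N:\ \sum_{j<n}b_j\widehat Q_{u,m}(W_j)>H_n^{2/3}\Big\}.$$

By (5), each sum has standard deviation $o(H_n^{2/3})$. If no $w_j$ is within $2\eta$ of $u$, its mean is nonpositive by (6). So the list is sound with probability tending to one.

Cover $\Omega\cap\{\|\gamma\|\ge3v\}$ by finitely many balls $B(z,v)$ centred in that set. For large $n$, either $\|\gamma(y_n)\|\le3v$ or $y_n$ lies in one of these balls. Fix a centre $z$.

Hölder's inequality gives $F(w_j)\le v^3\int_{vj}^{v(j+1)}\|\dot y\|^4dt$. By Lemma 3, (7) and recurrence,

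$$N_z(n)\ge c'\Big(\psi(n)+\sum_{j<n}F(w_j)\Big)-C'\quad\text{for all }n.$$

Write $A_n=\sum_{j<n}b_jF(w_j)$. Since the weights are nonincreasing, summation by parts yields

$$\sum_{j<n}b_j\mathbf 1\{\|y_j-z\|<2v\}\ge c'(H_n+A_n)-C'.$$

Each index counted on the left has $\|\gamma(y_j)\|\ge v$, and hence $F(w_j)\ge(v^2/2)^4$. By the pigeonhole principle and (6), for large $n$ some $u=(p,q)\in\mathcal N$ with $\|p-z\|\le3v$ satisfies

$$\sum_{j<n}b_jQ_{u,m}(w_j)\ge c'\alpha^m(H_n+A_n)-\beta^mA_n\ge c'H_n^{5/6}.$$

The last step uses $(\beta/\alpha)^m\to0$. This $u$ is listed with probability tending to one, and the list then covers $B(z,v)$. ∎

### 3.4 Targets with prescribed laps

All our lower bounds use targets that run laps and pause between them. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Fix a smooth function $\varphi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\varphi(0)=1$. Let $0<\delta\le1/2$ and $s(\theta)=|\sin(\theta/2)|$. To a *label* $(\zeta,\xi)\in[-1,1]^2$ we attach the loop

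$$\Gamma_{\zeta,\xi}(\theta)=\Big(\big[2+\xi\delta^2\varphi((\theta-\pi)/\delta)\big]e^{i\theta},\ \zeta s(\theta)^2\Big),\qquad0\le\theta\le2\pi.$$

It depends affinely on the label, and it begins and ends at $o=(2,0)$. The function $\Theta(t)=4\arctan e^{t/2}$ solves $\dot\Theta=s(\Theta)$ with $\Theta(0)=\pi$. Thus $\Gamma_{\zeta,\xi}(\Theta(t))-o$ and its time derivative are $O(e^{-|t|/2})$.

Divide $[0,\infty)$ into consecutive intervals $I_k$, $k\ge k_0$, of lengths $\ell_k$. Choose a time $\tau_k$ in the middle third of $I_k$ and a label $(\zeta_k,\xi_k)$, subject to

$$100\log k\le\ell_k\le k^2,\qquad|\xi_k-\xi_l|\le2|\zeta_k-\zeta_l|\quad\text{for all }k,l. \tag{9}$$

The *ideal path* is $\tilde y(t)=\Gamma_{\zeta_k,\xi_k}(\Theta(t-\tau_k))$ for $t\in I_k$.

**Lemma 5.** *For large $k_0$ there is a $C^1$ curve $y$ such that $\|y-\tilde y\|\le Ck^{-2}$ on $I_k$ and*

$$\|y\|,\|\dot y\|\le C,\qquad\|\dot y(t)-\dot y(\bar t)\|\le C\|y(t)-y(\bar t)\|\quad\text{for all }t,\bar t. \tag{10}$$

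*The point $y(\tau_k)$ is $\tilde y(\tau_k)$ plus a vector depending only on $k$. If all $\zeta_k$ vanish, the curve is planar.*

*Proof.* Add a dummy lap $k_0-1$, with the label of lap $k_0$ and with $\tau_{k_0-1}=-\ell_{k_0}$. For $\theta\in[2\pi k,2\pi(k+1)]$, set

$$R(\theta)=2+\theta^{-2}+\xi_k\delta^2\varphi\Big(\frac{\theta-(2k+1)\pi}{\delta}\Big),\qquad Z(\theta)=\zeta_ks(\theta)^2.$$

Let $y=(R(\theta)e^{i\theta},Z(\theta))$, where

$$\dot\theta=S(\theta):=\max\{s(\theta),\sigma_k\}\quad\text{for }|\theta-2\pi k|\le\pi.$$

The passage from $(2k-1)\pi$ to $(2k+1)\pi$ takes time $4\log(1/\sigma_k)+O(1)$, and this time is continuous in $\sigma_k$. Since $\tau_k-\tau_{k-1}\ge33\log k$, we can choose $0<\sigma_k\le k^{-3}$ so that $\theta(\tau_k)=(2k+1)\pi$ for every $k$.

Between $\tau_{k-1}$ and $\tau_k$, the angle first follows $2\pi(k-1)+\Theta(t-\tau_{k-1})$. It then stays within $C\sigma_k$ of $2\pi k$, and finally follows $2\pi k+\Theta(t-\tau_k)$. Both $\tau_{k-1}$ and $\tau_{k+1}$ are at distance at least $30\log k$ from $I_k$. So at each time in $I_k$, either the true and ideal angles agree modulo $2\pi$, or both are within $Ck^{-3}$ of $2\pi\mathbb Z$. This proves the assertions about $y-\tilde y$.

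The position $y$ and the velocity

$$\dot y=S\cdot\big((R'+iR)e^{i\theta},\,Z'\big)$$

are bounded Lipschitz functions of $\theta$, uniformly in $\delta$. The angular distance modulo $2\pi$ between two points of the curve is at most $C$ times their Euclidean distance. By moving one point forward along the curve, we reduce (10) to the case of angles $\theta<\bar\theta$ that are congruent modulo $2\pi$.

Let these angles lie in laps $k<l$, write $s=s(\theta)$, and put

$$X=\theta^{-2}-\bar\theta^{-2}+s^2|\zeta_k-\zeta_l|.$$

On the support of the bump we have $s\ge1/2$. There, (9) gives $|\xi_k-\xi_l|\le8|Z(\theta)-Z(\bar\theta)|$. It follows that $X$ is at most $C$ times the distance between the two points, and that $R$ and $R'$ differ between them by at most $CX$. Moreover,

$$s\,|Z'(\theta)-Z'(\bar\theta)|\le s^2|\zeta_k-\zeta_l|\le X.$$

Finally, replacing $S$ by $s$ changes each velocity by at most $Ck^{-3}\le CX$. This proves (10). ∎

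For a small absolute constant $\kappa$, the curve $\kappa y(\kappa t)$ satisfies (10) with $C=1$. Its velocity is then a 1-Lipschitz function of its position. Extend this function to $\mathbb R^d$ by Kirszbraun's theorem, which preserves the Lipschitz constant, and project its values onto $B$. This shows that the rescaled curve is a target.

Rescaling replaces $v$ by $\kappa v$, multiplies distances by $\kappa$, and preserves $\psi$-recurrence. It affects only constants below, so we suppress it. Unused coordinates are set to zero.

We record two consequences of Lemma 5.

- **(P1)** We have $\sum_n\|y(vn)-\tilde y(vn)\|^2\le C/(vk_0)$. By (G1), for large $k_0$ the true and ideal observation sequences have laws within $1/8$, whatever the times and labels.
- **(P2)** The set $\Omega$ is the union of the loops whose labels are limit points of $(\zeta_k,\xi_k)$. If an open set meets such a loop, every sufficiently late lap with a nearby label spends at least a fixed positive time in it.

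### 3.5 Lower bounds from two hypotheses

Projection onto a ball containing the target cannot increase the error. We therefore consider only bounded schemes.

**Lemma 6.** *If $d\ge2$ and $\psi(t)=O(t/\log t)$, then $\mathcal R_\psi(v)\ge cv$.*

*Proof.* Take zero labels and $\ell_k=100\log k$. Let $vn_k$ be a sampling time nearest the centre of $I_k$. Independently for each $k$, let $\tau_k$ equal $vn_k$ or $vn_k+c_1\sqrt v$ with equal probability. By (P2), all these targets are $\psi$-recurrent.

Condition on all choices except the $k$th. The two sampled ideal paths are at $\ell^2$ distance at most $Cc_1$. For a small absolute $c_1$, (G1) and (P1) put the two true laws within $1/2$. For large $k$, the two positions at iteration $n_k$ are at least $c_1\sqrt v$ apart.

By (G3), the error at $n_k$, averaged over targets, is at least $c_1^2v/8$. The reverse Fatou lemma gives a single target whose errors have upper limit at least $cv$. ∎

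For the larger bound, take $\delta=c_2v^{1/5}$ with $c_2$ a small absolute constant, and assume that $v$ is small enough that $v\le\delta$.

**Lemma 7.** *Let $\Pi^+$ and $\Pi^-$ be two laws for the times and labels, on the same intervals $I_k$, with $k_0$ as in (P1). Assume the following.*

1. *Under each law, all times and labels are independent. Almost surely, (9) holds and the target is $\psi$-recurrent.*
2. *Each $\tau_k$ lies in $v\mathbb Z$ and has the same distribution under both laws.*
3. *Under $\Pi^\pm$, lap $k$ has the fixed label $(\zeta_*,\pm\xi_*)$ with probability $p_k>0$, and $\sum_kp_k=\infty$.*
4. *The two laws of the ideal observations $(\tilde y(vn)+M_{n+1})_{n\ge0}$ are within $1/8$.*

*Then $\mathcal R_\psi(v)\ge c\,\xi_*^2v^{4/5}$.*

*Proof.* Call a lap *marked* if it has the label in assumption 3. Condition on lap $k$ being marked and on $\tau_k=vn$.

By independence, the laws of the ideal observations before $I_k$ are unchanged, so they are within $1/8$. The ideal observations in $I_k$ are Gaussian and independent of the earlier ones. Their means under the two laws differ at no more than $C\delta/v$ sampling times, by at most $2\delta^2$ each. By (G1), their laws are within $C(\delta^5/v)^{1/2}\le1/8$.

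Applying (P1) twice, we find that the two conditional laws of the true observations are within $1/2$. The two values of $y_n$ are $2\xi_*\delta^2$ apart. By (G3), the two conditional errors sum to at least $\xi_*^2\delta^4$.

Let $\chi_k$ indicate that lap $k$ is marked, and let $\rho_k$ be the mean square error at iteration $\tau_k/v$ given the target. For one of the two laws and infinitely many $K$,

$$E\sum_{k\le K}\chi_k\rho_k\ge\tfrac12\xi_*^2\delta^4\sum_{k\le K}p_k.$$

The ratio $\sum_{k\le K}\chi_k/\sum_{k\le K}p_k$ tends to one almost surely and in $L^1$. So the expectations of the bounded averages $\sum_{k\le K}\chi_k\rho_k/\sum_{k\le K}\chi_k$, with $0/0=0$, have upper limit at least $\xi_*^2\delta^4/2$. The reverse Fatou lemma gives $E\limsup_k\rho_k\ge\xi_*^2\delta^4/2$, which proves the claim. ∎

### 3.6 Lower bound in the plane

Here we hide the laps by running them at random times.

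**Lemma 8.** *If $d=2$ and (A) fails, then $\mathcal R_\psi(v)\ge cv^{4/5}$.*

*Proof.* Adding $t^{1/3}$ to $\psi$ shrinks the class of targets and keeps the integral in (A) finite. We may thus assume that $\psi$ is strictly increasing and unbounded.

The numbers $\ell_k^0=\psi^{-1}(k+1)-\psi^{-1}(k)$ are nondecreasing. By the Cauchy–Schwarz inequality,

$$\frac1{\ell_k^0}\le\int_{\psi^{-1}(k)}^{\psi^{-1}(k+1)}\psi'(t)^2dt.$$

Hence $\sum1/\ell_k^0<\infty$, and monotonicity gives $\ell_k^0/k\to\infty$. Put $\ell_k=\min\{\ell_k^0,k^2\}$. These lengths satisfy (9) for large $k_0$, and $\sum1/\ell_k<\infty$. At least $\psi(T)-k_0-1$ intervals are complete by time $T$.

Under $\Pi^\pm$, give every lap the label $(0,\pm1)$. Choose the $\tau_k$ independently and uniformly among the sampling times in the middle thirds of the $I_k$. With (P2), assumptions 1–3 of Lemma 7 hold.

To verify assumption 4, we compare each law with that of a target resting at $o$. Let $\mathbf u_\tau$ be the vector of samples of $\tilde y-o$ in $I_k$ when $\tau_k=\tau$. Exponential decay gives

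$$|\langle\mathbf u_\tau,\mathbf u_{\tau'}\rangle|\le Cv^{-1}e^{-|\tau-\tau'|/4}.$$

Let $\tau,\tau'$ be independent copies of $\tau_k$. By (G2), the likelihood ratio for the interval $I_k$ has second moment

$$E\,e^{\langle\mathbf u_\tau,\mathbf u_{\tau'}\rangle}\le1+C'/\ell_k,$$

where $C'$ depends only on $v$. The likelihood ratio of the whole sequence therefore has second moment at most $\exp(C'\sum_{k\ge k_0}1/\ell_k)$, which tends to one as $k_0\to\infty$. For large $k_0$, both laws are within $1/16$ of the law of the resting target. Lemma 7 applies. ∎

### 3.7 Lower bound in higher dimensions

With a third coordinate, the target can run many different loops. We hide the marked laps by adjusting the frequencies of the others. The labels must lie on a Lipschitz graph, by (9). They must also form a set rich enough to control every polynomial in two variables. A sheared product of Cantor sets has both properties.

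**Lemma 9.** *If $d\ge3$ and (B) fails, then $\mathcal R_\psi(v)\ge c_\psi v^{4/5}$, with $c_\psi>0$ independent of $v$.*

*Proof.* Choose $\mu>0$ such that $\psi(t)\le t^{1-4\mu/\log\log t}$ for all large $t$.

*The labels.* Let

$$\mathcal C=\Big\{\sum_{j\ge1}e_j10^{-j}:e_j\in\{0,1\}\Big\},\qquad\mathcal K=\{(r+2r',\,r'):r,r'\in\mathcal C\}.$$

The $j$th decimal digit of $r+2r'$ lies in $\{0,1,2,3\}$ and determines the $j$th digits of $r$ and $r'$. If two labels in $\mathcal K$ first differ in place $j$, then

$$|\zeta-\bar\zeta|\ge\tfrac23\,10^{-j},\qquad|\xi-\bar\xi|\le\tfrac{10}9\,10^{-j}.$$

So $\mathcal K$ satisfies the label condition in (9). The condition still holds after adding either one of the marked labels $z^\pm=(-\xi_*,\pm\xi_*)$, $\xi_*>0$, because $|r'\mp\xi_*|\le r+2r'+\xi_*$.

In the coordinates $(r,r')$, both coordinates of $z^\pm$ have absolute value at most $3\xi_*$. Apply Theorem 2 of the appendix in each coordinate, with exponent $\mu/2$. For $\xi_*$ small, depending only on $\mu$, every polynomial $Q(\zeta,\xi)$ of total degree at most $m$ satisfies

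$$|Q(z^\pm)|\le e^{\mu m}\max_{\mathcal K}|Q|.$$

By the Hahn–Banach and Riesz theorems, there are signed measures $\nu_m^\pm$ on $\mathcal K$ with $|\nu_m^\pm|(\mathcal K)\le e^{\mu m}$ and $\int Q\,d\nu_m^\pm=Q(z^\pm)$ for all such $Q$.

*The two laws.* Take $\ell_k=100\log k$, and let $\tau_k$ be a sampling time nearest the centre of $I_k$. Set

$$m=m_k=\lceil3\log k/\log\log k\rceil,\qquad p_k=\tfrac14e^{-\mu m}.$$

Fix a probability measure $\nu$ with support $\mathcal K$, and write $[z]$ for the unit mass at $z$. Under $\Pi^\pm$, draw the labels independently from

$$\pi_k^\pm=p_k\big([z^\pm]-\nu_m^\pm+|\nu_m^+|+|\nu_m^-|\big)+c_k\nu,$$

where $c_k\ge1/2$ makes the total mass one. Since $\nu_m^\pm(\mathcal K)=1$, the same $c_k$ serves for both signs. Thus $\pi_k^+$ and $\pi_k^-$ are probability measures with the same moments up to order $m_k$.

*Recurrence.* By the strong law for independent indicators, almost surely every nonempty relatively open subset of $\mathcal K$ receives a positive lower density of the labels. Also, the number of marked laps up to lap $K$ is asymptotic to

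$$\sum_{k\le K}p_k\ge K^{1-(3\mu+o(1))/\log\log K}.$$

By time $T$, the number of laps is of order $T/\log T$. Since $\log T=T^{o(1/\log\log T)}$, the number of marked laps eventually exceeds $\psi(T)$. By (P2), the target is almost surely $\psi$-recurrent.

*Indistinguishability.* The ideal samples in $I_k$ form a vector $\mathbf a+\mathbf u(z)$, where $\mathbf u$ is linear in the label $z$. We have $\|\mathbf u(z)\|\le A$, with $A$ depending only on $v$. Let $\Delta=\pi_k^+-\pi_k^-$, and let $d_k$ be the distance between the two observation laws in $I_k$. By the Cauchy–Schwarz inequality and (G2),

$$4d_k^2\le\iint e^{\langle\mathbf u(z),\mathbf u(z')\rangle}\,\Delta(dz)\Delta(dz')\le4\sum_{j>m_k}\frac{A^{2j}}{j!}.$$

The terms with $j\le m_k$ vanish because the moments match. Since $\log(m_k!)=(3+o(1))\log k$, we obtain $d_k\le k^{-3/2+o(1)}$. For large $k_0$, therefore, $\sum_{k\ge k_0}d_k\le1/8$. The intervals are independent, so assumption 4 holds and Lemma 7 applies. ∎

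## 4 Main result

**Theorem 1.** *Let $d\ge2$ and let $\psi$ be a gauge. Call $\psi$ sufficient if $d=2$ and (A) holds, or if $d\ge3$ and (B) holds. The following statements hold for all small enough $v>0$.*

*(a) If $\psi$ is sufficient, then*

$$\mathcal R_\psi(v)\le2dv+Cv^{3/2},$$

*and the constant stepsize scheme (4) achieves this bound. If also $\psi(t)=O(t/\log t)$, then $\mathcal R_\psi(v)\ge cv$.*

*(b) If $\psi$ is not sufficient, then*

$$c_\psi v^{4/5}\le\mathcal R_\psi(v)\le Cv^{4/5}.$$

*In particular, this is the order of the optimal floor over all targets.*

*(c) There is a scheme of the form (4) such that, for every target,*

$$\limsup_{N\to\infty}\frac1N\sum_{n<N}E\|x_n-y_n\|^2\le2dv+Cv^{3/2}.$$

*Proof.* Part (a) follows from Lemmas 1, 2(ii), 4 and 6. Part (c) follows from Lemmas 1 and 2(i). Lemmas 8 and 9 give the lower bound in (b).

The upper bound in (b) is classical linear extrapolation. Take $m=\lceil v^{-4/5}\rceil$ and, for $n\ge2m$,

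$$x_n=\frac1m\sum_{j=1}^m(2Y_{n-j}-Y_{n-2j}).$$

Since $\dot y$ is 1-Lipschitz, the bias has norm at most $(vm)^2$. The total variance is at most $9d/m$. The mean square error is thus at most $Cv^{4/5}$. ∎

**Remarks.**

1. For $\psi(t)=t^r$ with $0<r\le1$, the floor is $O(v)$ in the plane exactly when $r\ge1/2$. In higher dimensions it is $O(v)$ only when $r=1$, although a loss of any power of $\log t$ is harmless.

2. Typical trajectories are on the favourable side. For any invariant probability measure on $B$, almost every initial point is generic for an ergodic measure and lies in its support. Such a target is $\psi$-recurrent with $\psi(t)=t$. One scheme therefore has floor $O(v)$ for all these targets, whatever the field.

3. The correction in (4) cannot be replaced by tuning the stepsize. For $y(t)=e^{it}$, iteration (1) with $\varepsilon_n\equiv0$ and $0<a<2$ has limiting error
$$\frac{da}{2-a}+\frac{|e^{iv}-1|^2}{|e^{iv}-1+a|^2}\ge cv^{2/3}.$$

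4. For $d=1$ every target converges, and the sample mean has floor zero.

## 5 Conclusion and Future Work

Knowing only that a target obeys some Lipschitz differential equation is enough to reduce the time-averaged tracking error to $O(v)$. The same gain can be guaranteed at all large times precisely under the recurrence conditions (A) and (B). Below these thresholds, the equation gives no better order of error than a bound on acceleration does.

Several questions remain. We do not know the optimal constant in part (a). Our lower bounds use fields that are only Lipschitz, and the thresholds may change for smoother ones. It would also be useful to extend the upper bounds to the nonlinear $h$ and martingale difference noise of [10], where the unbiased estimators of Section 2.3 are not available.

## Appendix: A polynomial inequality

Let $K\subset\mathbb R$ be compact with positive logarithmic capacity, and let $g$ be the Green function of its complement in $\mathbb C$ with pole at infinity, extended by zero on $K$. The Bernstein–Walsh inequality states that

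$$|Q(x)|\le e^{mg(x)}\max_K|Q|$$

for every polynomial $Q$ of degree at most $m$. Moreover, $g$ is continuous at every regular point of $K$. See [15, Chs. 4 and 5] for these facts, for Wiener's criterion, and for the positivity of the capacity of self-similar Cantor sets.

The set $\mathcal C$ of Section 3.7 contains $10^{-j}(1+\mathcal C)$, which has capacity $10^{-j}\operatorname{cap}(\mathcal C)$. The terms of Wiener's series at $0$ are therefore bounded below. Hence $0$ is regular, and we obtain the form used above.

**Theorem 2.** *For every $\mu>0$ there is $r>0$ such that $|Q(x)|\le e^{\mu m}\max_{\mathcal C}|Q|$ whenever $|x|\le r$ and $Q$ is a polynomial of degree at most $m$.*
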